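# The Price of Non-Reactive Exploration in Policy Finetuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zanette (2023) showed that an offline dataset containing every transition $\Phi=\widetilde\Theta(H^2)$ times suffices to design one exploration policy that is minimax optimal for reward-free learning with horizon $H$. We determine how close such a policy can come to being optimal on the MDP at hand. For every $\Phi$ at or above their threshold, the worst-case ratio between the leading-order sample complexities of non-reactive and reactive exploration is $\widetilde\Theta(1+H^3/\Phi)$. At their threshold, every non-reactive algorithm loses a factor $\widetilde\Omega(H)$ to an algorithm that switches policy once. At $\Phi=\widetilde\Theta(H^3)$, one design is within a universal constant of every reactive algorithm on every MDP.

## 1 Introduction

Changing a deployed policy is often far more expensive than running it. This motivates *non-reactive* exploration, in which the learner uses offline data to choose one policy and then collects all its online data with that policy.

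Zhang and Zanette (2023) identified a condition under which this restriction is harmless in the worst case. Suppose that each transition of an MDP with $S$ states and $A$ actions occurs $\Phi=\widetilde\Theta(H^2)$ times in the dataset. Then $\widetilde O(H^2S^2A/\varepsilon^2)$ non-reactive episodes yield an $\varepsilon$-optimal policy for every reward. This matches the lower bound of Jin et al. (2020) for reactive algorithms, and the threshold does not depend on $\varepsilon$.

**Beyond the worst case.** Many MDPs need far fewer than $H^2S^2A/\varepsilon^2$ episodes. A reactive learner can discover this as it goes and move its effort to the transitions that matter. A non-reactive learner has to decide what matters from a dataset whose accuracy stays fixed as $\varepsilon\to0$. The minimax bound does not say how much is lost in this way, or whether any fixed amount of offline data removes the loss.

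**Contributions.** We settle both questions up to logarithmic factors.

- We construct MDPs on which every non-reactive algorithm needs $\widetilde\Omega(H^3/\Phi)$ times as many episodes as an algorithm with a single policy switch (Theorem 5.1).
- We give a non-reactive design that is within a factor $O(1)+\widetilde O(H^3/\Phi)$ of the best reactive algorithm on every MDP (Theorem 5.2).
- The main tool is a structural inequality (Lemma A.1). It shows that errors at different state-action pairs cannot cancel for all policies at once, in any MDP with at least two actions.

## 2 Related Work

**Non-reactive and low-switching exploration.** The protocol and the count condition are those of Zhang and Zanette (2023), who extend the bandit setting of Zanette et al. (2021). We borrow the use of multiplicatively accurate transition estimates from them and from Qiao et al. (2022). Without offline data, exploration with very few deployments has exponential cost (Xiao et al., 2022; Barnea et al., 2026). Those lower bounds hide how to reach a state. In our construction the learner knows how to reach every state, and what is hidden is which states affect the ranking of policies.

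**Instance-dependent guarantees.** Minimax rates for reward-free exploration are studied by Jin et al. (2020), Ménard et al. (2021) and Ridel and Cohen (2026). Instance-dependent bounds are given by Al-Marjani et al. (2023) for reward-free exploration, by Russo and Pacchiano (2025) for multi-reward evaluation, and by Wagenmaker and Pacchiano (2023) for finetuning. Their algorithms are reactive.

**Pilot experiments.** For treatment effects, a growing pilot sample permits an efficient design (Hahn et al., 2011), while a pilot of fixed size leaves a loss (Cai and Rafi, 2024). We use the fixed-pilot viewpoint. Our reduction to a Gaussian problem (Lemma 6.1) follows the local asymptotic minimax method (van der Vaart, 1998), developed for adaptive designs by Armstrong (2022) and Hirano and Porter (2023). We prove it for completeness and do not count it as a contribution.

## 3 Setup

We write $c,C$ for positive universal constants that may change from line to line.

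**Markov decision process.** The MDP has state space $\mathcal S$, $A\ge2$ actions, horizon $H\ge2$, initial state $s_1$ and a time-homogeneous kernel $P$. For a pair $z=(s,a)$, let $P_z$ be the law of the next state. An episode is $(s_1,a_1,\dots,s_H,a_H)$ and reveals $H-1$ transitions. Pairs that cannot be visited before step $H$ play no role, and we take them to be self-loops. Let $p_{\min}$ be the smallest positive entry of $P$, and set
$$L=\log(2HSA/p_{\min}).$$

Policies may be randomized and history dependent. A mixture draws one component at the start of each episode. Let $d_h^\pi(z)$ be the probability of visiting $z$ at step $h$, and let $w^\pi=\sum_{h<H}d_h^\pi$. The set $\mathcal W_P$ of all vectors $w^\pi$ is compact and convex.

A reward is a collection $r_h(s,a)\in[0,1]$, and $J_P(r,\pi)$ is the expected return. A *planner* $\hat\pi$ maps rewards to policies. Its loss is
$$\mathrm{Loss}_P(\hat\pi)=\sup_r\Big[\max_\pi J_P(r,\pi)-J_P(r,\hat\pi(r))\Big].$$

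### 3.1 Interaction protocol

The offline dataset $\mathcal D$ consists of $N$ independent triples with $(s,a)\sim\mu$ and $s'\sim P_{s,a}$. It has counts $N(s,a,s')$ and empirical kernel $\widehat P$. We work in the "known connectivity graph" case of Zhang and Zanette, where their sparsified MDP equals the true one:
$$N(s,a,s')\ge\Phi\quad\text{whenever }P_{s,a}(s')>0.\tag{1}$$

Given $\mathcal D$ and a budget $K$, an algorithm collects $K$ episodes and outputs a planner. It is *non-reactive* if the policies for all $K$ episodes are chosen before the first episode. A *reactive* algorithm has no such restriction.

An algorithm could have zero loss on a single kernel by guessing it, so we measure performance on a vanishing neighborhood. Let $\mathcal B_K(P)$ be the set of kernels $Q$ with the same support as $P$ and $\max|Q-P|\le K^{-1/3}$.

**Definition 3.1 (Cost).** For an algorithm $\mathsf A$ and a fixed dataset,
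$$\mathrm{Cost}(\mathsf A;P)=\limsup_{K\to\infty}\ \sup_{Q\in\mathcal B_K(P)}K\big(\mathbb E_Q\,\mathrm{Loss}_Q\big)^2.$$
Let $\mathrm{Cost}^*(P)$ be the infimum over all reactive algorithms, including those tailored to $P$.

Thus $\mathrm{Cost}/\varepsilon^2$ is the leading-order number of episodes for expected loss $\varepsilon$. Since $N$ is fixed, the law of $\mathcal D$ is asymptotically the same throughout $\mathcal B_K(P)$.

## 4 Algorithm: protecting the design against hidden comparisons

### 4.1 Intuition

An estimation error matters for planning only if it changes the comparison between two nearly optimal policies. It cancels if both policies visit the affected pairs equally often.

Under (1), transition probabilities are known to relative accuracy $\eta\approx\Phi^{-1/2}$. Over $H$ random steps, two policies that look equivalent can differ by $\eta\sqrt H$ in the probability of reaching a state. An error at that state is then multiplied by values as large as $H$. The dataset can therefore hide errors that are $\eta H^{3/2}$ times larger than those it reveals. Squaring gives $H^3/\Phi$.

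### 4.2 Two design criteria

Let $\Sigma_z=\mathrm{diag}(P_z)-P_zP_z^\top$, and call $z$ *noisy* if $\Sigma_z\ne0$. For an allocation $w$, let $\xi=(\xi_z)$ have independent blocks
$$\xi_z\sim\mathcal N(0,\Sigma_z/w(z)),$$
with $\xi_z=0$ at pairs that are not noisy. For a vector $u$ indexed by pairs, write $u\xi=\sum_zu(z)\xi_z\in\mathbb R^{\mathcal S}$.

The first criterion measures the error in comparisons between policies that some reward makes tie. Let $\mathcal T_P$ be the set of triples $(V,\pi,\pi')$, with $V_{H+1}=0$ and $\pi,\pi'$ deterministic and Markov, such that for all $h,s,a$,
$$V_h(s)-P_{s,a}V_{h+1}\ge-1,\qquad V_h(s)-P_{s,a}V_{h+1}\le1\ \text{ if }a\in\{\pi_h(s),\pi'_h(s)\}.\tag{2}$$
These conditions imply $|V_h|\le H$. Define a seminorm and its mean by
$$\|\xi\|_P=\max_{\mathcal T_P}\sum_{h<H}\big\langle(d_h^\pi-d_h^{\pi'})\xi,\,V_{h+1}\big\rangle,\qquad F_P(w)=\mathbb E\|\xi\|_P .$$

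The second criterion allows no cancellation. With $\psi(x)=x\sqrt{\log(e/x)}$ and $\psi(0)=0$, define
$$\Psi_P(\xi)=\max_\pi\sum_{h<H}\ \max_{|u|\le\psi(d_h^\pi)}\|u\xi\|_1,\qquad R_P(w)=\mathbb E\,\Psi_P(\xi).$$
Here $\pi$ is deterministic and Markov, and the constraint on $u$ is coordinatewise.

Both criteria are set to $+\infty$ if $w$ vanishes at a noisy pair. Their minima over $\mathcal W_P$ are attained (Appendix A.1), and we denote them by $F_P^*$ and $R_P^*$.

### 4.3 Offline, online and planning phases

**Algorithm 1.**

1. *Offline phase.* In the MDP with kernel $\widehat P$, find a policy minimizing $F_{\widehat P}$ and a policy minimizing $R_{\widehat P}$. Let $\pi_{ex}$ be their equal mixture.
2. *Online phase.* Run $\pi_{ex}$ for $K$ episodes.
3. *Planning phase.* Given $r$, run value iteration on the empirical kernel of the online data, using $\widehat P$ at unvisited pairs.

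The policy $\pi_{ex}$ does not depend on $K$, $\varepsilon$ or $\Phi$.

## 5 Main Result

**Theorem 5.1 (Lower bound).** For all sufficiently large $H$ and every integer $\Phi\in[H^2,H^3]$, there are a finite family $\mathcal F$ of kernels, a distribution $\mu$, a sample size $N$ and a number $\Gamma>0$ with the following properties. The quantities $S,A,N,1/p_{\min}$ are at most $H^C$, and:

1. For every $P\in\mathcal F$, condition (1) holds with probability at least $0.99$.
2. One algorithm that switches policy once has cost at most $\Gamma$ on every $P\in\mathcal F$.
3. For every non-reactive algorithm $\mathsf A$ there is $P\in\mathcal F$ such that, with probability at least $0.9$ over $\mathcal D$,
$$\mathrm{Cost}(\mathsf A;P)\ge\frac{c\,H^3}{\Phi\log^9H}\,\Gamma .$$

**Theorem 5.2 (Matching upper bound).** Let $\delta\in(0,1)$, $\iota=\log(12S^2A/\delta)$ and $\Phi\ge6H^2\iota$. For every $P$, $\mu$ and $N$, the following holds with probability at least $1-\delta$. If $\mathcal D$ satisfies (1), then $L\le C\log(HSAN)$ and
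$$\mathrm{Cost}(\text{Algorithm 1};P)\le C\Big(1+\iota L^{16}\,\frac{H^3}{\Phi}\Big)\,\mathrm{Cost}^*(P).$$

**At the minimax threshold.** Zhang and Zanette take $\Phi=6H^2\log(12HS^2A/\delta)$. For constant $\delta$, the price of non-reactivity at this threshold is $\widetilde\Theta(H)$. No change to their design or planner can make their guarantee instance-optimal.

**One more factor of the horizon.** Once $\Phi\ge\iota L^{16}H^3$, policy switches save at most a universal constant factor on any MDP. The required count is independent of $\varepsilon$ and depends on $S$ and $A$ only through logarithms.

**Scope.** Both theorems concern the leading term as $\varepsilon\to0$, under condition (1). We do not claim that the criteria in Algorithm 1 can be evaluated in polynomial time, and we have not optimized the logarithms.

## 6 Proof

We derive both theorems from four lemmas, which are proved in the appendices.

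**Reduction to the Gaussian criterion.**

**Lemma 6.1.**

(a) $\mathrm{Cost}^*(P)\ge(F_P^*)^2/128$.

(b) Let $\mathsf A$ be non-reactive, and let $\pi_K$ be the average of the policies it deploys with budget $K$. Then $\mathrm{Cost}(\mathsf A;P)\ge F_P(w)^2/128$ for every limit point $w$ of $w^{\pi_K}$.

(c) Deploying a fixed policy $\pi$ and planning on the empirical kernel has cost at most $F_P(w^\pi)^2$. At unvisited pairs one may use any fixed kernel with the support of $P$.

**Hiding the arm that matters.**

**Lemma 6.2.** There are $\mathcal F,\mu,N$ satisfying the size bounds and item 1 of Theorem 5.1, and a number $B>0$, with the following properties. The first action selects one of $A$ arms, each $P\in\mathcal F$ has a special arm $j(P)$, and:

(a) $F_P^*\le C(\log H)^{9/2}B$.

(b) If $\pi$ enters arm $j(P)$ with probability $q$, then $F_P(w^\pi)\ge cB\sqrt{H^3/(\Phi Aq)}$.

(c) If $P$ is uniform on $\mathcal F$, then $j(P)$ is uniform. Given $j(P)=j$, the law of $\mathcal D$ is within total variation $0.01$ of a law that does not depend on $j$.

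*Proof of Theorem 5.1.* For item 2, play uniformly random actions for $\lceil\sqrt K\rceil$ episodes and select the member of $\mathcal F$ nearest to the empirical kernel. Uniformly over $\mathcal B_K(P)$, this selects $P$ except with probability exponentially small in $\sqrt K$. Then switch to a minimizer of $F_P$. By Lemmas 6.1(c) and 6.2(a), the cost is at most $\Gamma=CB^2\log^9H$.

For item 3, note that there are finitely many datasets. Choose a subsequence of budgets along which, for every $\mathcal D$, the probability that $\pi_K$ enters each arm $j$ converges to a limit $q_j(\mathcal D)$. These limits sum to one over $j$. By Lemma 6.2(c) and Markov's inequality, for uniform $P$ we have $q_{j(P)}(\mathcal D)\le100/A$ with probability at least $0.98$. The same therefore holds for some fixed $P$. On this event, Lemmas 6.1(b) and 6.2(b) give cost at least $cB^2H^3/\Phi$. ∎

**Stability of the criteria.** Call two kernels *$\eta$-close* if they have the same support and $|\log(\widehat P/P)|\le\eta$ on it. Hats denote occupancies under $\widehat P$.

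**Lemma 6.3.** If $P$ and $\widehat P$ are $\eta$-close with $\eta\le2/H$, then for every policy $\pi$,
$$R_{\widehat P}(\hat w^\pi)\le CR_P(w^\pi),\qquad F_{\widehat P}(\hat w^\pi)\le CF_P(w^\pi)+C\eta H^{3/2}R_P(w^\pi).$$

**The second criterion is affordable.**

**Lemma 6.4.** For every kernel, $R_P^*\le CL^8F_P^*$.

*Proof of Theorem 5.2.* We use the empirical Bernstein bound from Zhang and Zanette (2023, Appendix A). With probability $1-\delta$, every triple with count $n\ge\Phi$ satisfies
$$|P/\widehat P-1|\le\sqrt{2\iota/n}+14\iota/(3n).$$
Under (1), the kernels are therefore $\eta$-close with $\eta=4\sqrt{\iota/\Phi}\le2/H$. In particular $p_{\min}\ge1/(eN)$, which bounds $L$.

Put $\tau=\eta H^{3/2}$. Both criteria are nonincreasing in $w$ and homogeneous of degree $-1/2$. Hence the equal mixture of the two minimizers is within a factor $\sqrt2$ of both minima. Applying Lemma 6.3 to this mixture for $P$ gives
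$$F^*_{\widehat P}\le CF_P^*+C\tau R_P^*,\qquad R^*_{\widehat P}\le CR_P^*.$$
Now apply Lemma 6.3 to $\pi_{ex}$ with the kernels exchanged, and then use Lemma 6.4:
$$F_P(w^{\pi_{ex}})\le CF^*_{\widehat P}+C\tau R^*_{\widehat P}\le C(1+\tau L^8)F_P^*.$$
Squaring and using Lemma 6.1(a) and (c) completes the proof. ∎

## A Proof of the upper bound

### A.1 Definitions and basic facts

We use the following facts about centered Gaussian vectors $X,Y$ and any seminorm (Ledoux and Talagrand, 1991, Chapter 3).

- **(G1)** If $\mathrm{Cov}\,X\preceq a^2\,\mathrm{Cov}\,Y$, then $\mathbb E\|X\|\le a\,\mathbb E\|Y\|$.
- **(G2)** $\mathbb E\|X\|^2\le C(\mathbb E\|X\|)^2$.
- **(G3)** $\Pr(\|X\|>\mathbb E\|X\|+t)\le e^{-t^2/(2s^2)}$, where $s^2$ is the largest variance of a linear functional dominated by the seminorm.
- **(G4)** The largest absolute value of $n$ centered Gaussians with variances at most one has second moment at most $C\log(2n)$.

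By (G1), $F_P$ and $R_P$ are nonincreasing. They are also convex, being convex nondecreasing functions of the convex quantities $w(z)^{-1/2}$.

Let $v(z)=1-\max_{s'}P_z(s')$. Then
$$v(z)\le\operatorname{tr}\Sigma_z\le2v(z),\qquad \mathrm{Var}_{P_z}(f)\le4v(z)\ \text{ whenever }|f|\le1.$$
Define
$$G(w)=\mathbb E\max_\pi\sum_{h<H}\|d_h^\pi\xi\|_1,\qquad\Lambda(w)=\sum_z\sqrt{w(z)v(z)}.$$
By convexity, the maximum in $G$ is the same over all policies as over deterministic Markov ones. Clearly $G\le R_P$. We also have
$$G(w)\le4F_P(w).\tag{3}$$

To prove (3), note that every triple with $|V_h|\le1/2$ satisfies (2). Hence $\sum_h\|(d_h^\pi-d_h^{\pi'})\xi\|_1\le2\|\xi\|_P$ for all deterministic Markov $\pi,\pi'$. Let $\pi_1$ and $\pi_2$ always play actions 1 and 2, respectively. Then $d_h^{\pi_1}\xi$ and $d_h^{\pi_2}\xi$ are independent and centered, so $\mathbb E\sum_h\|d_h^{\pi_1}\xi\|_1\le2F_P(w)$. The triangle inequality through $\pi_1$ gives (3).

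Every noisy pair is reachable, so $G$, $F_P$ and $R_P$ tend to infinity when a noisy coordinate of $w$ tends to zero. They are therefore lower semicontinuous and attain their minima.

If no pair is noisy, all our claims are trivial. Otherwise, a noisy pair that is reachable at the earliest possible step can be reached with probability one. Since $w\le H$, this gives
$$G(w)\ge c\sqrt{p_{\min}/H}\qquad(w\in\mathcal W_P).\tag{4}$$

### A.2 Proof of Lemma 6.3

For any policy, the likelihood ratio $M$ of an episode under $\widehat P$ against $P$ lies in $[e^{-2},e^2]$. Also $\widehat\Sigma_z\preceq e^\eta\Sigma_z$, because $\mathrm{Var}(f)=\min_a\mathbb E(f-a)^2$. By (G1), replacing the noise for $(\widehat P,\hat w^\pi)$ by the noise for $(P,w^\pi)$ costs only a constant factor.

On $[0,1]$, the function $\psi$ is increasing and $\psi(x)/x$ is decreasing. Hence $\psi(\hat d_h^\pi)\le e^2\psi(d_h^\pi)$, which proves the first inequality.

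Under $P$, the ratio $M$ is the endpoint of a martingale with fewer than $H$ increments, each at most $C\eta$ in absolute value. So $\mathbb Ee^{\lambda(M-1)}\le e^{C\lambda^2\eta^2H}$ for all $\lambda$. For an event $E$ of probability $d>0$, Jensen's inequality gives
$$\lambda\,\mathbb E[M-1\mid E]\le C\lambda^2\eta^2H+\log(1/d).$$
Optimizing over $\lambda$ of either sign yields
$$|\hat d_h^\pi(z)-d_h^\pi(z)|\le C\eta\sqrt H\,\psi(d_h^\pi(z)).$$

Finally, let $(V,\pi,\pi')\in\mathcal T_{\widehat P}$. Then $|(\widehat P_z-P_z)V_{h+1}|\le2\eta H\le4$, so $(V/5,\pi,\pi')\in\mathcal T_P$. Using $|V_h|\le H$, we obtain
$$\|\xi\|_{\widehat P}\le5\|\xi\|_P+C\eta H^{3/2}\Psi_P(\xi).$$
Taking expectations proves the second inequality. ∎

### A.3 Errors cannot cancel for all policies

**Lemma A.1.** For every $w\in\mathcal W_P$, we have $\Lambda(w)\le CL^7G(w)$.

The left side adds up the errors of individual pairs with no cancellation. The proof splits into two effects. If random transitions lead to many different states, the $\ell_1$ norm in $G$ already registers their errors. If they lead to few states, a policy can be rerouted between these states to favor the pairs whose errors are positive.

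*Proof.* Assume $G=G(w)<\infty$. Write $w=w^{\bar\pi}$ for a Markov policy $\bar\pi$, extended arbitrarily beyond step $H$.

**Step 1: reduction to one scale.** For a uniformly random $f\in\{\pm1\}^{\mathcal S}$, the quantity $\mathrm{Var}_{P_z}(f)$ has mean at least $v(z)$ and never exceeds $4v(z)$. Its square root therefore has mean at least $\sqrt{v(z)}/2$. Fix $f$ with
$$\sum_z\sqrt{w(z)\mathrm{Var}_{P_z}(f)}\ge\Lambda(w)/2.$$
The terms below $G/(SA)$ contribute at most $G$, and we discard them. By (4), the remaining pairs have $w(z)\in[e^{-CL},H]$ and $\mathrm{Var}_{P_z}(f)\in[e^{-CL},1]$.

Next we replace the finite horizon by discounting. Let $\ell=C_1L$ for a large constant $C_1$. Set $t_1=1$ and $t_{j+1}=t_j+1+\lfloor(H-t_j)/\ell\rfloor$. There are $n_0\le1+\ell\log H=O(L^2)$ indices with $t_j<H$. For each of them, put
$$\beta_j=e^{-\ell/(H-t_j)},\qquad x_j=\sum_{h\ge t_j}\beta_j^{\,h-t_j}d_h^{\bar\pi}.$$
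The weights on $[t_j,t_{j+1})$ are at least $1/e$, so $w\le e\sum_jx_j$. The weights on $h\ge H$ sum to at most $\zeta=2He^{-\ell}$.

Classify the remaining pairs by four features:

- the dyadic scale of $w(z)$;
- the dyadic scale of $\mathrm{Var}_{P_z}(f)$;
- an index $j$ with $x_j(z)\ge w(z)/(en_0)$;
- whether the action is action 1.

There are $O(L^4)$ classes. Fix one class $Y$, with $w(z)\in[\omega,2\omega]$ and $\mathrm{Var}_{P_z}(f)\in[\nu,2\nu]$. Drop the index $j$ from $x_j,t_j,\beta_j$, and put $\kappa=\sqrt{\nu/\omega}$. The class contributes at most $Cn_0\kappa\,x(Y)$ to the sum, so it suffices to prove
$$\kappa\,x(Y)\le C\sqrt L\,G.\tag{5}$$
For $C_1$ large enough, we have $\zeta\le\omega$ and $\zeta\kappa SA\le G$.

For $z\in Y$, write $\langle\xi_z,f\rangle=\kappa_zg_z$. The $g_z$ are independent standard Gaussians and $\kappa_z\in[\kappa/\sqrt2,\sqrt2\kappa]$.

Let $\mu_t$ be the law of $s_t$ under $\bar\pi$, and let $\mathcal X$ be the set of nonnegative solutions of
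$$\sum_ax'(s,a)=\mu_t(s)+\beta\sum_zx'(z)P_z(s)\qquad(s\in\mathcal S).\tag{6}$$
These are exactly the discounted occupancies from $\mu_t$, and each is generated by a stationary policy (Puterman, 1994, Section 6.9). In particular $x\in\mathcal X$.

Consider running $\bar\pi$ before step $t$ and such a stationary policy afterwards. Test step $h\ge t$ against $\beta^{h-t}f$, and average out the noise outside $Y$ by Jensen's inequality. This gives
$$\mathbb E\max_{x'\in\mathcal X}\sum_{z\in Y}x'(z)\kappa_zg_z\le G+C\zeta\kappa|Y|\le CG.\tag{7}$$

**Step 2: there are few hubs.** Let $q(s)=\sum_zw(z)P_z(s)(1-P_z(s))$. This is the variance of coordinate $s$ of $w\xi$, so
$$\sum_s\sqrt{q(s)}=\sqrt{\pi/2}\;\mathbb E\|w\xi\|_1\le2G.$$
Call $s$ a *hub* if $q(s)\ge\omega\nu/8$. The number $n_{\rm hub}$ of hubs then satisfies
$$n_{\rm hub}\,\kappa\,\omega\le CG.\tag{8}$$

Call an edge *major* if its probability exceeds $1/2$, and *minor* otherwise. A major edge out of $z\in Y$ ends at a hub, because it contributes at least $\omega v(z)/2\ge\omega\nu/8$ to $q$.

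Let $o$ be the total $x$-flow on minor edges into non-hubs. Then
$$o\le\zeta+2\sum_{s\text{ not a hub}}q(s)\le\zeta+2G\sqrt{\omega\nu},\qquad\text{so}\qquad\kappa o\le3G.\tag{9}$$

**Step 3: most visits to $Y$ can be planned from a hub.** Run the stationary policy of $x$ forever from $\mu_t$. Start a new *segment* at the initial time and at each visit to a hub.

At the start of a segment, sample a route in advance. Draw an action from the policy, follow its major edge, draw another action, and continue. Stop upon drawing a pair in $Y$, drawing a pair with no major edge, or arriving at a hub. The route may be infinite. If it ends with a pair in $Y$, call that pair the *target* of the segment.

The process plays the sampled actions as long as it has taken only major edges in the segment, and draws fresh actions otherwise. This does not change its law.

Call a visit to $Y$ *planned* if the segment has so far used only major edges, and *stray* otherwise. A planned visit is a visit to the target.

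Each stray visit is preceded by a minor edge into a non-hub, taken at or after the previous visit to $Y$, if there is one. Indeed, if the previous visit lies in the same segment, the edge leaving it is such an edge. Otherwise the minor edge that made the visit stray is one. Distinct stray visits are thus charged to distinct earlier transitions, and their discounted mass is at most $o$.

A planned visit in the initial segment is the first visit to $Y$. Let $\alpha(z)$ be the discounted mass of first visits at $z$. Given $g$, modify the policy as follows. When it first draws a pair $z\in Y$, play it only if $g_z>0$, and otherwise play an action outside $Y$. From then on, avoid $Y$. This is possible because $Y$ omits an action at every state. The resulting occupancy equals $\alpha(z)\mathbf 1\{g_z>0\}$ on $Y$. By (7),
$$\kappa\,\alpha(Y)\le CG.\tag{10}$$

**Step 4: rerouting.** For $y\in Y$, let $x^y$ be the discounted occupancy accumulated in non-initial segments with target $y$. Then $\sum_yx^y\le x$. No such segment starts at a non-hub, and transitions are independent of the sampled route given the current pair. Hence, at every non-hub $s$,
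$$\sum_ax^y(s,a)=\beta\sum_zx^y(z)P_z(s).$$
Consequently $x+\sum_y\theta_yx^y\in\mathcal X$ whenever $\|\theta\|_\infty\le1$ and (6) holds at the hubs. The latter condition confines $\theta$ to a subspace $E\subseteq\mathbb R^Y$ of codimension at most $n_{\rm hub}$.

Define the matrix $X_{zy}=\kappa_zx^y(z)$ for $z,y\in Y$, and the seminorm
$$M(g)=\max\{g^\top X\theta:\theta\in E,\ \|\theta\|_\infty\le1\}.$$
By (7), $\mathbb EM(g)\le CG$. Let $\Pi$ be the orthogonal projection onto $E$. By Cauchy–Schwarz, (G2) and (G4),
$$\operatorname{tr}(X\Pi)=\mathbb E[g^\top X\Pi g]\le\mathbb E\big[\|\Pi g\|_\infty M(g)\big]\le C\sqrt L\,G.$$

The entries of $\Pi$ are at most one in absolute value, and $\sum_z(1-\Pi_{zz})\le n_{\rm hub}$. Therefore
$$\operatorname{tr}(X\Pi)\ge\operatorname{tr}X-n_{\rm hub}\max_zX_{zz}-\sum_{z\ne y}X_{zy}.$$
We have $X_{zz}\le C\kappa\omega$. Off-diagonal entries count only stray visits, so they sum to at most $\sqrt2\kappa o$. The diagonal counts every planned visit outside the initial segment, so
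$$\operatorname{tr}X\ge\frac{\kappa}{\sqrt2}\big(x(Y)-o-\alpha(Y)\big).$$
Together with (8), (9) and (10), these bounds prove (5). ∎

### A.4 Proof of Lemma 6.4

Let $W(z)=\max_\pi w^\pi(z)$. Take $w=(w_1+w_2+w_3)/3$, where $w_1$ minimizes $F_P$, $w_2$ maximizes $\Lambda$, and $w_3$ averages one maximizer of $w^\pi(z)$ for each $z$. Then $w\ge W/(3SA)$, and $G(w)\le CF_P^*$ by (3).

For noisy $z$, put $\sigma(z)=\sqrt{v(z)/w(z)}$, and put $\sigma(z)=0$ elsewhere. The maximizer $w_2$ is positive on noisy pairs, since the square root has infinite slope at zero. Its first-order optimality condition reads
$$\sum_{z\text{ noisy}}w^\pi(z)\sqrt{v(z)/w_2(z)}\le\Lambda(w_2)\qquad\text{for all }\pi.$$
Since $\Lambda(w_2)\le\sqrt3\,\Lambda(w)$, Lemma A.1 gives
$$\max_\pi\langle w^\pi,\sigma\rangle\le CL^7F_P^*.\tag{11}$$

We next control all sign patterns at once. Restrict attention to noisy pairs and set $\bar\xi_z=\xi_z/\sigma(z)$. Define
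$$\Xi=\max_{e\ne0}\frac{\big(\|e\bar\xi\|_1-\mathbb E\|e\bar\xi\|_1\big)_+}{\|e\|_1},$$
where $e$ has entries in $\{0,\pm1\}$. If $\|e\|_1=n$, then (G3) applies with $s^2\le4n$. Thus $\Pr(\Xi>t)\le\sum_{n\ge1}(2SA)^ne^{-nt^2/8}$, and so $\mathbb E\,\Xi\le C\sqrt L$.

Let $|u|\le d$ coordinatewise, and put $e_t=\operatorname{sign}(u)\mathbf 1\{|u|\sigma>t\}$. Then
$$u\xi=\int_0^{\langle d,\sigma\rangle}e_t\bar\xi\,dt,\qquad\int_0^\infty\|e_t\|_1\,dt\le\langle d,\sigma\rangle.$$
By (G1) and the triangle inequality,
$$\mathbb E\|e_t\bar\xi\|_1\le\min\big\{\mathbb E\|d\xi\|_1/t,\ SA\sqrt{2S}\big\}.$$
Splitting the integral at $t=\langle d,\sigma\rangle/(SA\sqrt{2S})$ gives, simultaneously for all such $u$ and $d$,
$$\|u\xi\|_1\le CL\,\mathbb E\|d\xi\|_1+(1+\Xi)\langle d,\sigma\rangle.\tag{12}$$

Finally, let $\ell=C_2L$. Distinguishing whether $d_h^\pi(z)\ge e^{-\ell}$ gives
$$\psi(d_h^\pi(z))\le\sqrt{1+\ell}\;d_h^\pi(z)+\sqrt{(1+\ell)e^{-\ell}\,W(z)}.$$
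We have $\sqrt{W(z)}\,\mathbb E\|\xi_z\|_1\le\sqrt{6S^2A}$. By (3) and (4), the second term therefore contributes at most $F_P^*$ to $R_P(w)$ when $C_2$ is large. For the first term, sum (12) over $h$ and use (11):
$$R_P(w)\le C\sqrt L\big(L\,G(w)+\sqrt L\,L^7F_P^*\big)+F_P^*\le CL^8F_P^*.\qquad∎$$

## B Lower bound

This appendix proves Lemma 6.2.

### B.1 Construction

Let $A$ be a power of two in $[H^9,2H^9]$, and let $k=2\log_2A$. Let $T$ be an odd integer in $[H/4,H/3]$. Put
$$m=\lceil C_0kH^2\rceil,\qquad\eta=\frac1{8\sqrt\Phi},\qquad B=\sqrt{mA^3}.$$

Choose $x_1,\dots,x_m\in[-1,1]^k$ such that the fraction of these points in any halfspace is within $1/H$ of its uniform measure. Such points exist for large $C_0$: for a class of VC dimension $d$, the expected uniform deviation of $m$ independent samples is at most $C\sqrt{d/m}$ (Vershynin, 2018, Section 8.3).

An episode passes through the following stages.

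1. **Arm.** Action $j$ at $s_1$ leads deterministically to the entry state of arm $j$.
2. **Track.** Every action at the entry state leads to a uniformly random track $i\in\{1,\dots,m\}$.
3. **Walk.** For $T$ steps, each action tosses a coin. The state records $j$, $i$, the number of tosses and the number of heads. The process then moves deterministically to $(j,i,+)$ or $(j,i,-)$ according to the majority.
4. **Choice.** The next two actions encode a vector $b\in\{\pm1\}^k$. The first action is recorded deterministically in the state. The second forms the *terminal pair* $(j,i,\pm,b)$.
5. **Absorption.** The terminal pair leads to one of the absorbing states $0,1,\dots,k$. State $l\ge1$ has probability
$$P_{i,b}(l)=\frac1{2k}+\frac1{8k}\Big(b_l+\frac{x_{i,l}}{2k}\sum_{l'}b_{l'}\Big)\in\Big[\frac5{16k},\frac{11}{16k}\Big],$$
and state $0$ takes the remaining probability.

Absorption occurs at step $h_0=T+6\le H/2$. Each non-absorbing state can be visited at only one step.

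All coins are fair except in the special arm $j(P)$. In that arm, each coin state has exactly one action with heads probability $1/2+\eta$. The family $\mathcal F$ contains all choices of the special arm and of these actions.

For a function $V$ on the absorbing states, write $\Delta_l=V(l)-V(0)$. Then
$$P_{i,b}V=V(0)+\frac1{2k}\sum_l\Delta_l+\frac1{8k}\sum_lb_l\,y_{i,l},\qquad y_{i,l}=\Delta_l+\frac{\langle x_i,\Delta\rangle}{2k}.\tag{13}$$
The offsets $x_i$ make ties between choices of $b$ rare, in the spirit of the isolation lemma (Mulmuley et al., 1987).

### B.2 The dataset and part (c)

Choose $N$ and $\mu$ so that $N\mu(z)=8\Phi$ for coin pairs and $N\mu(z)=8m\Phi$ for all other pairs. All sizes are polynomial in $H$, and each edge has expected count at least $3\Phi$. By Chernoff and union bounds, with probability $1-o(1)$ as $H\to\infty$, condition (1) holds and each coin pair has at most $16\Phi$ samples.

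Compare the dataset with that of the kernel in which all coins are fair. Condition on the sequence of sampled pairs, whose law is the same for both, and suppose that each coin pair has at most $16\Phi$ samples.

For a coin state in arm $j$, averaging over its biased action gives a likelihood ratio $A^{-1}\sum_aL_a$. Under the fair kernel the $L_a$ are independent, with mean one and second moment at most $(1+4\eta^2)^{16\Phi}\le e$. Different states are independent, and the arm has at most $mT^2$ coin states. Hence
$$1+\chi^2\le(1+2/A)^{mT^2}=1+o(1).$$
This proves (c) for large $H$.

### B.3 Proof of part (a)

Use the following design. With probability $1/2$ enter the special arm, and otherwise enter a uniform arm. Choose all later actions uniformly. Let $w$ be its allocation, and put
$$\bar\xi_z=\sqrt{w(z)}\,\xi_z,\qquad U=\max_{z,s'}|\bar\xi_z(s')|.$$
By (G4), $\mathbb EU\le C\sqrt k$. It suffices to bound $|\sum_h\langle d_h^\pi\xi,V_{h+1}\rangle|$ uniformly over $(V,\pi,\pi')\in\mathcal T_P$. Such a policy $\pi$ enters a single arm $j$.

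Since $\eta T\le1/8$, the probability of each state up to and including $(j,i,\pm)$ is within a constant factor of its value under fair coins, for every policy entering arm $j$.

**Entry and coin pairs.** These satisfy $w(z)\ge c\,d_h^\pi(z)/A^2$, and hence $d_h^\pi(z)/\sqrt{w(z)}\le CA$. The pairs used by $\pi$ have at most $CmT^2$ outgoing edges in total. Their contribution is at most $CmH^3AU\le CBU$.

**Terminal pairs in the special arm.** These satisfy $w(z)\ge c/(mA^2)$. Their contribution is at most $CHkU\sqrt{mA^2}\le CkBU$.

**Terminal pairs in another arm.** Here $w(z)=1/(4B^2)$, and $\pi$ reaches each state $(j,i,\pm)$ with probability exactly $1/(2m)$. Let $b(i,\pm)$ be its choice there, and define $\Delta$ and $y$ from $V_{h_0}$. The entries of $\xi_z$ sum to zero, so the contribution is
$$2B\cdot\frac1{2m}\sum_{i,\pm}\sum_{l=1}^k\Delta_l\,\bar\xi_{(j,i,\pm,b(i,\pm))}(l).\tag{14}$$
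We may assume $\Delta\ne0$.

Applying (2) at the two choice steps gives $P_{i,b(i,\pm)}V_{h_0}\ge\max_bP_{i,b}V_{h_0}-4$. By (13), we then have $b(i,\pm)=\operatorname{sign}(y_i)$ unless $|y_{i,l}|\le16k$ for some $l$. Call such a track *tied*.

For uniform $x\in[-1,1]^k$, the variable $\langle x,\Delta\rangle$ has density at most $1/(2\|\Delta\|_\infty)$. The condition $|y_{i,l}|\le16k$ places $\langle x_i,\Delta\rangle$ in an interval of length $64k^2$. Since $\|\Delta\|_\infty\le2H$, the fraction of tied tracks is at most
$$k\Big(\frac{32k^2}{\|\Delta\|_\infty}+\frac2H\Big)\le\frac{Ck^3}{\|\Delta\|_\infty}.$$
Replacing every $b(i,\pm)$ in (14) by $\operatorname{sign}(y_i)$, with $\operatorname{sign}(0)=1$, therefore changes it by at most $Ck^4BU$.

The $y_{i,l}$ are $mk$ linear forms in $\Delta\in\mathbb R^k$. By Sauer's lemma they have at most $(mk+1)^k$ sign patterns. For a fixed pattern, arm $j$ and coordinate $l$, the average over $(i,\pm)$ in (14) is Gaussian with variance at most $1/(2m)$. By (G4), the expected maximum of these averages in absolute value is at most $Ck/\sqrt m$. After the replacement, (14) thus has expected supremum at most $CBHk^2/\sqrt m\le Ck^2B$.

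Adding the three contributions gives $F_P(w)\le Ck^{9/2}B$.

### B.4 Proof of part (b)

Fix $b\in\{\pm1\}^k$. Let $V$ be the optimal value function for the signed reward that equals $b_l$ at the absorbing state $l\ge1$ and zero elsewhere. Together with any two policies that are greedy for $V$, it satisfies (2).

At step $h_0$ we have $\Delta=(H-h_0+1)b$. By (13), $b$ is the optimal choice in every track. The states $(j,i,+)$ and $(j,i,-)$ have the same value, which does not depend on $j$. Hence all actions at the arm, track and walk stages are optimal.

Let $\pi_1$ and $\pi_2$ enter the special arm, use the same entry action, and finish with $b$. In each track, one of them always tosses the biased coin and the other always tosses a fair coin. We are free to choose which is which, separately for each track.

Their probabilities of a heads majority differ by some $\tau\ge c\eta\sqrt T$. Indeed, for heads probability $p\in[1/2,1/2+\eta]$, the derivative of the majority probability is
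$$T\binom{T-1}{(T-1)/2}\big(p(1-p)\big)^{(T-1)/2}\ge c\sqrt T.$$

In the expression defining $\|\xi\|_P$, the entry terms cancel. The coin terms vanish because $V$ is constant on the successors of each coin pair. Choosing the assignment in each track according to the sign of its noise, and omitting the arm index, we get
$$\|\xi\|_P\ge\frac\tau m\sum_{i=1}^m\big|\langle\xi_{(i,+,b)}-\xi_{(i,-,b)},V_{h_0}\rangle\big|.$$

Under $P_{i,b}$, state $0$ and its complement each have probability at least $5/16$, and $|\Delta_l|\ge H/2$ for every $l$. So $V_{h_0}$ has variance at least $cH^2$. For any allocation $w$, it follows that
$$F_P(w)\ge\frac{c\tau H}m\sum_iw(i,+,b)^{-1/2}.$$

Now take $w=w^\pi$, so that $\sum_{i,b}w(i,+,b)\le q$. Averaging over the $A^2$ vectors $b$ and applying Jensen's inequality gives
$$F_P(w^\pi)\ge c\tau H\sqrt{mA^2/q}\ge cB\sqrt{\frac{H^3}{\Phi Aq}}.\qquad∎$$

## C Technical lemmas and proofs

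This appendix proves Lemma 6.1. Here the constants in $O(\cdot)$ and $o(\cdot)$ may depend on $P$, $H$ and the parameter $\lambda$ below, but not on the algorithm.

### C.1 Planning loss and the seminorm

**Lemma C.1.** Let $Q,Q'$ be kernels within a sufficiently small entrywise distance $\rho$ of $P$.

(i) The planner that runs value iteration on $Q'$ has $\mathrm{Loss}_Q\le\|Q-Q'\|_P+O(\rho^2)$.

(ii) Every planner has $\mathrm{Loss}_Q+\mathrm{Loss}_{Q'}\ge\frac18\|Q-Q'\|_P-O(\rho^2)$.

*Proof.* For any policy and any $V$ with $V_{H+1}=0$, telescoping gives
$$J_Q(r,\pi)=V_1(s_1)+\sum_h\big\langle d^\pi_{Q,h},\,r_h+QV_{h+1}-V_h\big\rangle.\tag{15}$$
Also, occupancies under $Q$ and $Q'$ are within $O(\rho)$ of those under $P$, uniformly over policies.

For (i), let $V$ be the optimal value function for $(Q',r)$, with greedy policy $\pi'$. Let $\pi$ be optimal at every step and state for $(Q,r)$. By (15),
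$$J_Q(r,\pi)-J_Q(r,\pi')\le\sum_{h<H}\big\langle(d_h^\pi-d_h^{\pi'})(Q-Q'),V_{h+1}\big\rangle+O(\rho^2).$$
Subtracting $(H-h+1)/2$ from $V_h$ does not change the sum. It makes the residual in (2) equal to $r_h-\frac12+\mathrm{gap}_h+O(\rho)$, where $\mathrm{gap}_h\ge0$ is the action gap under $Q'$. This gap is $O(\rho)$ on the actions of both policies. The shifted triple therefore lies in $\mathcal T_P$, which proves (i).

For (ii), let $(V,\pi,\pi')$ attain $\|Q-Q'\|_P$. Put $\bar Q=(Q+Q')/2$ and
$$r_h(s,a)=\tfrac12+\tfrac14\min\{V_h(s)-\bar Q_{s,a}V_{h+1},\,2\}\in[0,1].$$
The cap at 2 is inactive on the actions of $\pi$ and $\pi'$, and it only lowers the returns of other policies. Let $\pi''$ be the planner's answer to $r$. Applying (15) to $V/4$ gives
$$\mathrm{Loss}_Q\ge\tfrac18\sum_{h<H}\big\langle(d_h^\pi-d_h^{\pi''})(Q-Q'),V_{h+1}\big\rangle-O(\rho^2),$$
$$\mathrm{Loss}_{Q'}\ge\tfrac18\sum_{h<H}\big\langle(d_h^{\pi''}-d_h^{\pi'})(Q-Q'),V_{h+1}\big\rangle-O(\rho^2).$$
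Adding the two inequalities proves (ii). ∎

### C.2 Proof of Lemma 6.1

**Part (c).** Assume $F_P(w^\pi)<\infty$, so that $w^\pi$ is positive on noisy pairs. Take any sequence $Q\in\mathcal B_K(P)$, and let $\widetilde P$ be the estimated kernel. It is exact on pairs that are not noisy.

Let $n_z$ and $n_z(s')$ be the online counts. By Hoeffding's inequality over episodes, $n_z/K\to w^\pi(z)$, and fixed deviations have exponentially small probability. The vectors $n_z(\cdot)-n_zQ_z$ are sums of $K$ independent bounded centered terms. They are uncorrelated across $z$, and their covariances per episode tend to $w^\pi(z)\Sigma_z$.

Hence $\sqrt K(\widetilde P-Q)$ converges in law to $\xi$, with bounded second moments. Moreover $\max|\widetilde P-P|\le2K^{-1/3}$ except with probability $o(K^{-1/2})$. Lemma C.1(i) now gives
$$\limsup_K\sqrt K\,\mathbb E_Q\mathrm{Loss}_Q\le F_P(w^\pi).$$

**Parts (a) and (b).** Fix $\lambda>0$. Draw independent $u_z\sim\mathcal N(0,\Sigma_z/\lambda)$, conditioned on $\max|u|\le K^{1/8}$. Set $Q=P+u/\sqrt K$, which lies in $\mathcal B_K(P)$ for large $K$.

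By tightness of $u$ and Chebyshev's inequality for martingales, with probability $1-o(1)$ all counts satisfy
$$|n_z(s')-n_zP_z(s')|\le\sqrt K\log K.$$
On this event, Taylor expansion shows that the log-likelihood ratio against $P$ equals
$$\langle y,u\rangle-\frac12\sum_z\frac{n_z}K\sum_{s':P_z(s')>0}\frac{u_z(s')^2}{P_z(s')}+o(1),$$
uniformly over the support of the prior. Here $y=O(\log K)$ depends only on the data. The error is $O(K^{-1/8})$ from the cubic term, and $O(K^{-1/4}\log K)$ from replacing $n_z(s')$ by $n_zP_z(s')$ in the quadratic term.

The inner sum is the quadratic form of the inverse of $\Sigma_z$ on its range. The posterior is therefore within total variation $o(1)$ of a Gaussian with mean $O(\log K)$ and independent blocks of covariance $\Sigma_z/(\lambda+n_z/K)$. The truncation at $K^{1/8}$ is negligible for this Gaussian.

Apply Lemma C.1(ii) to two independent posterior draws, with $\rho=K^{-3/8}$. The Gaussian covariances are uniformly bounded, so truncating the seminorm at a large constant lets us pass to the Gaussian approximation. Convexity of $F_P$ then gives
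$$\sqrt K\,\mathbb E\,\mathrm{Loss}_Q\ge\frac{\sqrt2}{16}\,\mathbb EF_P(\lambda+n/K)-o(1)\ge\frac{\sqrt2}{16}\,F_P(\lambda+\mathbb En/K)-o(1).$$

Given the past, each episode follows some policy, whose occupancies under $Q$ and $P$ differ by $o(1)$. Thus $\mathbb En/K$ is within $o(1)$ of $\mathcal W_P$. For a non-reactive algorithm it is within $o(1)$ of $w^{\pi_K}$. Passing to a subsequence and then letting $\lambda\downarrow0$, compactness of $\mathcal W_P$ and lower semicontinuity of $F_P$ prove (a) and (b). ∎
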